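\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\est}{\mathsf{est}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NB}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bnl}{\textsf{BNL}}
\newcommand{\pgcl}{\textsf{pGCL}}

\begin{document}

\title{How long must a Bayesian network be sampled?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The price of finite memory and of unnested loops\\ when the tables are black boxes}
\institute{}
\maketitle

\begin{abstract}
Program analysis can compute how long rejection sampling takes to produce one sample from a Bayesian network with observations. We ask how long \emph{any} program must take if it can only draw from the rows of the unknown tables and has to be exact whatever these rows contain. Time is the expected number of such draws.

For $m$ unknown rows over $k$ values, the optimum lies between $\tau\ln 2/k$ and $12m\tau$. Here $1/\tau$ is the amount that must be added to every unknown entry to double the evidence polynomial of the network. A single sampler attains the upper bound, and its worst-case ratio to the optimum on binary networks is best possible up to a polylogarithmic factor. We then determine what weaker programs lose. For a fixed network whose evidence polynomial has degree $n\ge2$, finite-state programs achieve $O(\tau^{2-2/n})$, and programs in the Bayesian Network Language of Batz et al.\ achieve $O(\tau^n)$. The constants depend on the network. For every $n$, naive Bayes networks show that neither exponent can be lowered.
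\end{abstract}

\section{Introduction}

\paragraph{Bayesian networks} (BNs) specify a joint distribution by a directed acyclic graph with one table per node. Each row of a table is the distribution of the node for one valuation of its parents. Conditioning on observed values of some nodes gives the posterior.

\paragraph{Expected sampling times} of BNs were studied by Batz, Kaminski, Katoen and Matheja~\cite{BKKM}. They write the rejection sampler of a BN in \bnl, a fragment of the probabilistic language \pgcl\ whose loops are unnested and have independent iterations. They compute its expected runtime exactly and find values above $10^{18}$ on a benchmark network. Their opening example has a symbolic parameter in its tables, and its runtime is a rational function of that parameter.

\paragraph{Black-box tables.} The rejection sampler never reads a probability. It only draws from rows. Hence one program text is correct for all tables, even if the rows are simulators or experiments with unknown laws. It is natural to compare it with all other programs that have this property:
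\begin{quote}
How many draws from unknown rows does one exact posterior sample require? How many more are required if the program has finitely many states, or is written in \bnl?
\end{quote}

As an example, take the naive Bayes network $\NB_n$. Its root is a fair coin with $n$ binary children, all observed to be $1$. Child $i$ equals $1$ with unknown probability $p_i$ if the root is $0$, and $q_i$ if the root is $1$.

Suppose that all $p_i$ and $q_i$ happen to equal some $a\le1/2$. Rejection sampling makes $na^{-n}$ draws, whereas the optimum is $\Theta(n^2/a)$. Rewriting the sampler within \bnl\ does not help: every exact \bnl\ program needs $\Omega(a^{-n})$ draws as $a\to0$.

Now let $n=3$, $p=(a,a,a)$ and $q=(1/2,a^2,a^2)$. Rejection sampling makes $\Theta(a^{-3})$ draws. The best order for a finite-state program is $a^{-2}$, and the best order for an arbitrary program is $a^{-3/2}$. So the optimal sampling time need not be within a constant factor of any rational function.

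\paragraph{Our approach.} The probability of the observations is a polynomial in the vector $\theta$ of unknown table entries. Cancel the entries that divide all of its monomials, and call the result $Z$. It is homogeneous of some degree $n$. All our bounds are expressed by the number $\tau=\tau(\theta)$ with
\[
Z(\theta+1/\tau)=2Z(\theta),
\]
where $1/\tau$ is added to every entry. Informally, $t$ draws from a row cannot exclude an extra probability of order $1/t$, and $\tau$ is the sample size at which this doubt stops mattering.

\paragraph{Contributions.} We count only draws from the $m$ unknown rows, each of which has $k$ values. Samplers must be exact for all positive values of these rows.
\begin{itemize}
\item For every network and every $\theta$ with $Z(\theta)>0$, every exact sampler needs at least $\tau\ln2/k$ draws in expectation, and one sampler needs at most $12m\tau$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). It is thus within a factor $18mk$ even of samplers tailored to $\theta$. On some binary networks a factor $\Omega(m/\log^8m)$ is unavoidable (Theorem~\ref{thm:ratio}).
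\item Every network of degree $n\ge2$ has a finite-state sampler with $O(\tau^{2-2/n})$ expected draws. On $\NB_n$ no finite-state sampler has a smaller exponent (Theorem~\ref{thm:finite}). So finite memory costs less than a square, however large the degree.
\item For \bnl\ the corresponding sharp exponent is $n$ (Theorem~\ref{thm:bnl}).
\end{itemize}
The constants in the last two items depend on the network, and our finite-state sampler is very large. The sampler in the first item performs exact inference on empirical tables, so its total running time is small only when that inference is tractable.

\paragraph{Outline.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:general}, \ref{sec:finite} and~\ref{sec:bnl} treat unrestricted programs, finite-state programs and \bnl. Two proofs are given in the appendix.

\section{Related Work}\label{sec:related}

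\paragraph{Runtime analysis of BNs.} Batz et al.~\cite{BKKM}, and later Bartocci, Kov\'acs and Stankovi\v{c}~\cite{BKS}, compute the cost of one given sampler. Our bounds concern all samplers in a class.

\paragraph{Bernoulli factories.} Exact simulation from coins of unknown bias is the Bernoulli factory problem~\cite{KO}. Degree $n=1$ corresponds to the Bernoulli race of Dughmi et al.~\cite{DHKN}. Its extension to polynomial weights~\cite{NPS} is a rejection loop and can take exponentially long.

Faster constructions are known in particular settings. Stumpf-F\'etizon and Gon\c{c}alves~\cite{SG} compare two long products of biases. Blanchet, Jin and Liu~\cite{BJL} sample weighted paths in a layered graph from coins with means in $[1/4,1]$. Paes Leme and Niazadeh~\cite{PN} sample vertices of polytopes with prescribed mean, at a cost polynomial in the dimension and the inverse distance to the boundary. Our upper bound covers every network and allows zero entries, and it comes with a lower bound at each parameter. For a single coin, lower bounds of this pointwise kind appear in~\cite{Mendo}.

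\paragraph{Finite automata.} Mossel and Peres~\cite{MP} show that, for one coin, a single rejection loop and a finite automaton simulate the same functions. Paes Leme and Schneider~\cite{PS} correct the characterization of these functions for several variables. Those results concern expressiveness. We are not aware of an earlier determination of the loss in speed.

\paragraph{Perfect sampling.} We build on three existing ideas. The acceptance test in Section~\ref{sec:ensemble}, and its analysis by Jensen's inequality, adapt the ensemble rejection sampler of Deligiannidis, Doucet and Rubenthaler~\cite{DDR} for state-space models. Markov chains on monomials are used by Morina et al.~\cite{MLNW}, whose general running time bound is exponential in the degree. To sample from such a chain we use Fill's interruptible algorithm~\cite{Fill,FMMR}. The new step in Section~\ref{sec:finite} is the choice of a chain whose bottlenecks are controlled by $\tau$.

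\section{Samplers for Bayesian Networks}\label{sec:model}

\subsection{Networks with Unknown Tables}

Fix a BN whose nodes take $k\ge2$ values, together with observations. Each node is either \emph{fixed}, with a known rational table, or \emph{open}, with an unknown table. All nodes may be open. The open nodes have $m$ rows in total. An \emph{entry} is a pair of an open row and a value. A \emph{parameter} $\theta$ assigns a probability $\theta_e$ to each entry $e$ so that every row sums to $1$. For a multiset $S$ of entries we write $\theta^S=\prod_{e\in S}\theta_e$.

An \emph{explanation} is a valuation $x$ of all nodes that agrees with the observations and for which the product $w_x$ of the probabilities at the fixed nodes is positive. We assume that one exists. Each explanation uses one entry of each open node. An entry is \emph{common} if all explanations use it, as happens at an observed root. Common entries cancel from the posterior.

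Let $S_x$ be the set of non-common entries used by $x$, and abbreviate $\theta^x=\theta^{S_x}$. All sets $S_x$ have the same size $n$, the \emph{degree} of the network. We assume $n\ge1$, since otherwise no draws are needed.

\begin{definition}[Evidence Polynomial and Doubling Scale]
The \emph{evidence polynomial} is $Z(\xi)=\sum_x w_x\xi^x$, for nonnegative vectors $\xi$ indexed by entries. A parameter $\theta$ is \emph{admissible} if $Z(\theta)>0$. Its \emph{posterior} is then $\pi_\theta(x)=w_x\theta^x/Z(\theta)$, and its \emph{doubling scale} is the unique $\tau=\tau(\theta)>0$ with $Z(\theta+1/\tau)=2Z(\theta)$.
\end{definition}

The map $s\mapsto Z(\theta+s)$ is strictly increasing and unbounded on $[0,\infty)$. So $\tau$ is well defined and continuous on the admissible parameters. From $Z(\theta+s)\ge(1+s)^nZ(\theta)$ we get $\tau\ge n$. If all entries are at least $\delta>0$, then $Z(\theta+s)\le e^{ns/\delta}Z(\theta)$, so $\tau\le n/(\delta\ln2)$, however unlikely the observations are.

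\begin{example}\label{ex:nb}
In $\NB_n$ the root is fixed and the children are open. Here $m=2n$, the degree is $n$, and $Z=\frac12(\prod_ip_i+\prod_iq_i)$. If all $p_i$ and $q_i$ equal $a$, then $\tau=1/((2^{1/n}-1)a)=\Theta(n/a)$.\hfill$\triangle$
\end{example}

\subsection{Exact Samplers}

A \emph{sampler} is a randomized program that knows the network but not $\theta$. It may request independent draws from open rows of its choice, and it returns an explanation. Its own coin flips and computations are free. Let $T$ be its number of draws, with $T=\infty$ if it never returns.

\begin{definition}[Exactness and Expected Sampling Time]
A sampler $\A$ is \emph{exact} if its result has law $\pi_\theta$ for every parameter $\theta$ with positive entries. For admissible $\theta$ we put $\est(\A,\theta)=\E_\theta[T]$ and $\opt(\theta)=\inf_{\A\text{ exact}}\est(\A,\theta)$.
\end{definition}

The infimum includes samplers designed to be fast at this one $\theta$. A draw costs one unit in the runtime model of~\cite{BKKM}, so our lower bounds hold in that model too.

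A \emph{history} $h$ is a finite sequence of entries, listing the rows requested and the values obtained. A sampler produces exactly the history $h$ and then returns $x$ with probability $c(h,x)\,\theta^h$, where $c(h,x)\ge0$ does not depend on $\theta$.

\begin{lemma}[Boundary Values and Witnesses]\label{lem:witness}
Let $\A$ be exact.
\begin{enumerate}
\item For admissible $\theta$, the sampler returns $x$ with probability at most $\pi_\theta(x)$. Equality holds if $\est(\A,\theta)<\infty$.
\item If $c(h,x)>0$, then every entry of $S_x$ occurs in $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every finite partial sum of $\sum_hc(h,x)\theta^h$ is at most $\pi_\theta(x)$ for positive $\theta$. By continuity this extends to admissible $\theta$. If $\A$ returns almost surely, both sides sum to $1$ over $x$, which forces equality.

Suppose that $c(h,x)>0$ and that $e\in S_x$ does not occur in $h$. Choose a parameter whose only zero entry is $e$. It is admissible because $e$ is not common. Then $0<c(h,x)\theta^h\le\pi_\theta(x)=0$, a contradiction.\qed
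\end{proof}

Arguments like the second one are familiar for Bernoulli factories; see for instance~\cite{Pow}.

\section{Expected Sampling Times of Unrestricted Programs}\label{sec:general}

\subsection{A Lower Bound at Every Parameter}

By Lemma~\ref{lem:witness}, a run that returns $x$ has seen all of $S_x$. We call the multiset $W=h-S_x$ of its other $T-n$ draws the \emph{waste}.

\begin{lemma}[Waste Inequality]\label{lem:waste}
Let $\A$ be exact, let $\theta$ be admissible with $\est(\A,\theta)<\infty$, and let $\theta'$ be a positive parameter. Then
\[
\E_\theta\Big[\prod_{e\in W}\frac{\theta'_e}{\theta_e}\Big]\le\frac{Z(\theta)}{Z(\theta')}.
\]
\end{lemma}
\begin{proof}
Exactness at $\theta'$, divided by $(\theta')^x$, reads
\[
\sum_hc(h,x)(\theta')^{h-S_x}=\frac{w_x}{Z(\theta')}.
\]
Multiply by $\theta^x$ and sum over $x$. The right side becomes $Z(\theta)/Z(\theta')$. On the left, the terms with $\theta^h>0$ add up to the stated expectation, and the others are nonnegative.\qed
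\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every exact sampler $\A$ and every admissible $\theta$, we have $\est(\A,\theta)\ge\tau(\theta)\ln2/k$.
\end{theorem}
\begin{proof}
Assume that $\est(\A,\theta)$ is finite. Put $\gamma=1/(1+k/\tau)$ and $\theta'=\gamma\cdot(\theta+1/\tau)$. This is a positive parameter with $\theta'\ge\gamma\theta$ and $Z(\theta')=2\gamma^nZ(\theta)$. Lemma~\ref{lem:waste} gives $\E_\theta[\gamma^{T-n}]\le\gamma^{-n}/2$. By Jensen's inequality $\gamma^{\E_\theta[T]}\le1/2$. Hence $\E_\theta[T]\ge\ln2/\ln(1+k/\tau)\ge\tau\ln2/k$.\qed
\end{proof}

\subsection{One Sampler for All Parameters}\label{sec:ensemble}

A \emph{round of size $t$} proceeds as follows.
\begin{enumerate}
\item Draw $t$ times from every open row. Let $N_e$ count the occurrences of entry $e$. Fail if $Z(N/t)=0$.
\item Choose an explanation $x$ with probability $w_x(N/t)^x/Z(N/t)$.
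\item Mark one draw in every row. If $S_x$ has an entry in the row, choose it uniformly among the draws showing that entry. Otherwise choose it uniformly among all $t$ draws. Let $N'$ count the unmarked draws.
\item Return $x$ with probability $Z(N/t)/Z((N'+1)/t)$, and fail otherwise.
\end{enumerate}
The last ratio is at most $1$, because $N\le N'+1$ in every entry.

\begin{lemma}[One Round]\label{lem:round}
For admissible $\theta$, a round of size $t$ returns $x$ with probability $\rho_t\,\pi_\theta(x)$, where $\rho_t\ge Z(\theta)/Z(\theta+1/t)$ does not depend on $x$.
\end{lemma}
\begin{proof}
Let $J$ select one of the $t$ positions in each row. Given all draws, the probability of choosing $x$, marking $J$ and returning is
\[
\frac{w_x\,t^{-m}}{Z((N'+1)/t)}
\]
if the draws at $J$ include $S_x$, and zero otherwise. For fixed $J$, the draws at $J$ include $S_x$ with probability $\theta^x$, independently of the other draws. Summing over the $t^m$ choices of $J$ gives $w_x\theta^x\,\E[1/Z((N''+1)/t)]$, where $N''$ counts $t-1$ fresh draws per row.

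Each monomial of $Z$ has at most one variable per row, and rows are independent. Therefore
\[
\E\big[Z((N''+1)/t)\big]=Z\big(((t-1)\theta+1)/t\big)\le Z(\theta+1/t).
\]
Jensen's inequality completes the proof.\qed
\end{proof}

Let $\U$ run independent rounds of sizes $1,1,2,2,4,4,\dots$ until one returns.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every admissible $\theta$, the result of $\U$ has law $\pi_\theta$, and $\est(\U,\theta)\le12m\,\tau(\theta)\le18mk\cdot\opt(\theta)$.
\end{theorem}
\begin{proof}
Let $t<2\tau$ be the least power of two that is at least $\tau$. Rounds of size at least $t$ succeed with probability at least $1/2$. So size $2^jt$ is reached with probability at most $4^{-j}$, and
\[
\est(\U,\theta)\le4mt+\sum_{j\ge1}4^{-j}\cdot2m\,2^jt=6mt\le12m\tau.
\]
Each round, conditioned on success, returns a sample from $\pi_\theta$. The comparison with $\opt$ follows from Theorem~\ref{thm:lower}.\qed
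\end{proof}

\begin{remark}\label{rem:general}
The analysis of $\U$ applies to any finite set of labels $x$ with weights $w_x>0$ and sets $S_x$, of any sizes, that have at most one entry per row. It gives the bound $12mt_0$ whenever $t_0\ge1$ and $Z(\theta+1/t_0)\le2Z(\theta)$.\hfill$\triangle$
\end{remark}

\begin{remark}
Steps 1, 2 and 4 need sum-product computations on the graph of the BN, with common entries replaced by $1$. For polytrees, and for moral graphs of bounded treewidth, these take time polynomial in the size of the network and $\log t$~\cite{KF}. The total expected running time of $\U$ is then polynomial in the size of the network and $\tau$.\hfill$\triangle$
\end{remark}

\subsection{Consequences and Sharpness}

For a fixed network we now know that $\opt=\Theta(\tau)$. Its order of growth can be read off from the explanations.

\begin{corollary}[Order of Growth]\label{cor:order}
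Fix a network and parameters with $\theta_e(a)=\Theta(a^{\alpha_e})$ as $a\to0$. Write $\alpha(S)=\sum_{e\in S}\alpha_e$ and $\nu=\min_x\alpha(S_x)$. Then $\tau(\theta(a))$ and $\opt(\theta(a))$ are $\Theta(a^{-\lambda})$, where
\[
\lambda=\max_x\ \max_{\emptyset\ne I\subseteq S_x}\frac{\nu-\alpha(S_x\setminus I)}{|I|}.
\]
\end{corollary}
\begin{proof}
Expanding the definition of $\tau$ gives
\[
\sum_x\sum_{\emptyset\ne I\subseteq S_x}\frac{w_x\theta^{S_x\setminus I}}{Z(\theta)}\,\tau^{-|I|}=1.
\]
Every term is at most $1$, and the largest is bounded below by a constant. Since $Z(\theta(a))=\Theta(a^\nu)$, these facts give the lower and the upper bound on $\tau$.\qed
\end{proof}

\begin{example}\label{ex:frac}
In $\NB_n$ with $n\ge2$, let all $p_i=a$, let $q_1=1/2$, and let $q_2=\dots=q_n=a^2$. Then $\nu=n$. The maximum is attained at $I=\{q_2,\dots,q_n\}$, so $\lambda=n/(n-1)$.\hfill$\triangle$
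\end{example}

\begin{example}
The factor $m$ in the bound $12m\tau$ is needed. In $\NB_n$, let all $p_i=q_i=a\le1/2$, and let an exact sampler make $E<\infty$ draws in expectation. By Wald's identity its waste has on average $aE-n$ ones and $(1-a)E$ zeros. Apply Lemma~\ref{lem:waste} and Jensen's inequality to the two parameters $p_i'=a(1\pm\eta)$, $q_i'=a(1\mp\eta)$, and add:
\begin{align*}
&(aE-n)\ln(1-\eta^2)+(1-a)E\ln\Big(1-\frac{a^2\eta^2}{(1-a)^2}\Big)\\
&\qquad\le-2\ln\frac{(1+\eta)^n+(1-\eta)^n}{2}.
\end{align*}
Dividing by $-\eta^2$ and letting $\eta\to0$ yields $E\ge n^2(1-a)/a$. With Example~\ref{ex:nb} and Theorem~\ref{thm:upper}, we get $\opt=\Theta(n^2/a)=\Theta(m\tau)$, with absolute constants.\hfill$\triangle$
\end{example}

In this example $\U$ is optimal up to a constant. One might hope that some sampler has this property on every network. The next theorem rules that out.

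\begin{theorem}[No Single Sampler Is Much Closer to the Optimum]\label{thm:ratio}
There are a constant $c>0$ and binary networks with arbitrarily large $m$ on which every exact sampler $\A$ has an admissible parameter $\theta$ with
\[
\est(\A,\theta)\ge\frac{c\,m}{\log^8m}\cdot\opt(\theta).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ratio}.\qed
\end{proof}

\section{Expected Sampling Times of Finite-State Programs}\label{sec:finite}

The sampler $\U$ uses unbounded counters. A \emph{finite-state} sampler has finitely many states. In each state it either returns an explanation, or branches on a draw from a row, or branches with fixed probabilities. These are the \pgcl\ programs whose variables have finite ranges, with draws from open rows as additional random assignments.

\begin{theorem}[The Price of Finite Memory]\label{thm:finite}
Let $n\ge2$.
\begin{enumerate}
\item Every network of degree $n$ has an exact finite-state sampler $\A$ and a constant $C$ such that $\est(\A,\theta)\le C\,\tau(\theta)^{2-2/n}$ for all admissible $\theta$.
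\item On the parameters of Example~\ref{ex:frac}, every exact finite-state sampler for $\NB_n$ needs $\Omega(\tau^{2-2/n})$ expected draws as $a\to0$.
\end{enumerate}
\end{theorem}

For the upper bound, we connect each explanation to a dominant one by a path of monomials with no deep valley. We then sample from the resulting tree in a way that can be interrupted. This lets us try all possible trees at once.

\subsection{Routes Between Explanations}

A \emph{route} from $y$ to $x$ is an ordering of the $2n$ moves ``divide by $\theta_e$'' for $e\in S_y$ and ``multiply by $\theta_e$'' for $e\in S_x$. Starting from $\theta^y$, it produces monomials $\mu_0=\theta^y,\mu_1,\dots,\mu_{2n}=\theta^x$. We choose the order by the following lemma.

\begin{lemma}[Rearrangement]\label{lem:order}
Let $n\ge2$, and let $a_1,\dots,a_n,b_1,\dots,b_n\in[0,1]$ satisfy $\sum_ia_i=\sum_ib_i$. Then the $2n$ numbers $a_i$ and $-b_i$ can be ordered so that all partial sums lie in $[0,2-2/n]$.
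\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.\qed
\end{proof}

This is an extremal form of the stock size problem~\cite{KKRW}, where the bound $2$ is classical. Sharper versions circulate as competition problems, and we claim no novelty for the lemma.

\begin{lemma}[Shallow Routes]\label{lem:route}
Let $n\ge2$, let $\theta$ be positive, and let $x$ maximize $\theta^x$. Put $K=2\sum_yw_y/\min_yw_y$ and $B=(K\tau)^{2-2/n}$. Then every explanation $y\ne x$ has a route to $x$ with
\[
\mu_i\le\theta^x\quad\text{and}\quad\mu_i\le B\mu_j\qquad\text{for all }i\le j.
\]
\end{lemma}
\begin{proof}
For every explanation $y$ we have $w_y(\theta+1/\tau)^y\le2Z(\theta)$. Hence
\begin{equation}\label{eq:trunc}
\prod_{e\in S_y}\max(\theta_e,1/\tau)\le K\theta^x.
\end{equation}
Put $\varepsilon=1/(K\tau)<1$, and write $\theta_e=\varepsilon^{\beta_e}$ with $\beta_e\ge0$. Taking $y=x$ in~\eqref{eq:trunc} shows that $\theta_e\ge\varepsilon$, that is $\beta_e\le1$, for all $e\in S_x$.

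Next we claim that $\prod_{e\in S_y}\max(\theta_e,\varepsilon)\le\theta^x$ for every $y$. If no entry of $S_y$ is below $\varepsilon$, this holds by the choice of $x$. Otherwise one factor is $K$ times smaller than in~\eqref{eq:trunc} and none is larger. In terms of exponents, the claim says
\[
\sum_{e\in S_y}\min(\beta_e,1)\ge\sum_{e\in S_x}\beta_e.
\]
So we can choose $b_e\in[0,\min(\beta_e,1)]$ for $e\in S_y$ with $\sum_{e\in S_y}b_e=\sum_{e\in S_x}\beta_e$.

Order the moves by Lemma~\ref{lem:order}, giving a multiplication by $\theta_e$ the value $\beta_e$ and a division by $\theta_e$ the value $-b_e$. Let $s_i\in[0,2-2/n]$ be the partial sums. Let $r_i$ be the sum of $\beta_e-b_e$ over the divisions still to come after $i$ moves. Then $\mu_i=\theta^x\varepsilon^{s_i+r_i}$. Since $r_i$ is nonnegative and nonincreasing in $i$, both inequalities follow.\qed
\end{proof}

\subsection{Sampling from a Tree of Routes}

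A \emph{plan} consists of an explanation $x$ and a route to $x$ from every other explanation. There are finitely many plans, and this set does not depend on $\theta$. A plan is \emph{good} for $\theta$ if it satisfies the conclusion of Lemma~\ref{lem:route}.

Fix a plan and a positive $\theta$. View each route as a path, and glue the paths together at $x$ only. This gives a tree with $D$ vertices, where $D$ depends only on the network. Each vertex $v$ carries a monomial $\mu(v)$. The explanations correspond to the vertex $x$ and the starting points of the routes.

Let $P$ be the Markov chain that moves from $v$ to each neighbour $v'$ with probability
\[
P(v,v')=\frac1{2D}\min\Big(1,\frac{\mu(v')}{\mu(v)}\Big)
\]
and otherwise stays at $v$. It is lazy and reversible with respect to $\mu$. The plan determines whether the minimum is $1$ or a certain entry $\theta_e$. So one transition needs at most one draw.

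A \emph{trial} is Fill's algorithm~\cite{Fill,FMMR} for $P$. It keeps a vertex $Y$ and a vertex set $V$, initially $Y=x$ and $V=\{x\}$. It repeats the following step until $V$ is the whole tree.
\begin{enumerate}
\item Sample $Y'$ from $P(Y,\cdot)$.
\item Set $g(Y')=Y$, and sample $g(v)$ from $P(v,\cdot)$ independently for all $v\ne Y'$.
\item Replace $(Y,V)$ by $(Y',g^{-1}(V))$.
\end{enumerate}
A trial has finitely many states, and each step makes at most $D$ draws.

\begin{lemma}[Trials]\label{lem:trial}
Let $\theta$ be positive. For every plan and every $t$, the probability that a trial ends after exactly $t$ steps with $Y=v$ is $\mu(v)$ times a factor independent of $v$. For a good plan, the expected number of steps is at most $68n^2D^5B$.
\end{lemma}
\begin{proof}
Let $Q$ be the law of independent random maps $g_1,g_2,\dots$, each having independent values $g_i(v)\sim P(v,\cdot)$. Put $G_t=g_1\circ\dots\circ g_t$, and let $\sigma$ be the first $t$ for which $G_t$ is constant.

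By reversibility, a step from $Y$ produces a given pair $(Y',g)$ with $g(Y')=Y$ with probability $Q(g)\mu(Y')/\mu(Y)$. The maps and the last vertex determine all earlier vertices. So $t$ steps, with the stopping rule ignored, produce the maps $g_1,\dots,g_t$ and end at $v$ with probability
\begin{equation}\label{eq:fill}
Q(g_1,\dots,g_t)\cdot[G_t(v)=x]\cdot\frac{\mu(v)}{\mu(x)}.
\end{equation}
At that moment $V=G_t^{-1}(x)$. Thus the trial ends at step $t$ in $v$ with probability $Q(\sigma=t,\ G_t\equiv x)\,\mu(v)/\mu(x)$. This is the first claim.

Now let the plan be good, so that $\sum_v\mu(v)\le D\mu(x)$. The set $V$ always contains $Y$. Hence $G_t$ is nonconstant while the trial is running. By~\eqref{eq:fill}, the trial lasts more than $t$ steps with probability at most $D\cdot Q(\sigma>t)$. It remains to bound $\E_Q[\sigma]$.

Along a route, the usual formula for birth-and-death chains gives the expected time to pass from position $i-1$ to position $i$ as
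\[
\frac{2D\sum_{l<i}\mu_l}{\min(\mu_{i-1},\mu_i)}\le4nDB.
\]
So $x$ is hit from any vertex in expected time at most $8n^2DB$. Put $t_0=\lceil16n^2DB\rceil$. A lazy reversible chain has nonnegative eigenvalues, so $P^t(x,x)\ge\mu(x)/\sum_v\mu(v)\ge1/D$ for all $t$. With Markov's inequality, this gives $P^{t_0}(v,x)\ge1/(2D)$ for every $v$.

Under the forward compositions $g_t\circ\dots\circ g_1$, two trajectories move independently until they meet. They therefore meet within any $t_0$ steps with probability at least $1/(4D^2)$. The expected time until all trajectories have met the one from $x$ is at most $4D^3t_0$. For each $t$, the forward composition has the same law as $G_t$. Both kinds of composition stay constant once they are constant. Hence $\E_Q[\sigma]\le4D^3t_0\le68n^2D^4B$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Upper bound.} For each plan, a process repeats independent trials. If a trial ends at the vertex of an explanation $y$, the process reports $y$ with probability $w_y$. Otherwise it starts a new trial. The sampler $\A$ runs all these processes independently, one step of each at a time. It returns the first report, with ties broken by a fixed order of the plans. It has finitely many states.

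Let $\theta$ be positive. By Lemma~\ref{lem:trial}, a given process first reports at step $t$, and reports $y$, with probability $w_y\theta^y$ times a factor independent of $y$. The other processes contribute another factor independent of $y$. So $\A$ returns $y$ with probability proportional to $w_y\theta^y$.

By Lemma~\ref{lem:route} some plan is good. Each of its trials leads to a report with probability at least $w_x/D$. By Wald's identity, $\A$ stops after at most $68n^2D^6B/w_x$ simultaneous steps in expectation. In particular, it is exact. The number of draws per step depends only on the network, so the bound holds for positive $\theta$.

The probability of running for more than $t$ steps is a polynomial in $\theta$. The expected number of steps is the sum of these probabilities and hence lower semicontinuous. As $\tau$ is continuous, the bound extends to all admissible $\theta$.

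\paragraph{Lower bound.} On the parameters of Example~\ref{ex:frac}, a finite-state sampler is a Markov chain whose transition probabilities are polynomials in $a$. Its transition graph is the same for all $a\in(0,1)$. By exactness it is absorbed almost surely. Its expected number of draws thus solves a nonsingular linear system on the reachable states, and is a rational function of $a$.

This function is $\Theta(a^{-j})$ for an integer $j$. Theorem~\ref{thm:lower} and Example~\ref{ex:frac} give $j\ge n/(n-1)>1$, so $j\ge2$. Finally, $a^{-2}=\Theta(\tau^{2-2/n})$.\qed

\section{Expected Sampling Times in \bnl}\label{sec:bnl}

A \bnl\ program is a sequence of loop-free pieces and \texttt{repeat}--\texttt{until} loops with loop-free bodies. Its assignments have finite support. Given the state on entry, the iterations of each loop are independent and identically distributed~\cite[Lemma~3]{BKKM}. We let its random assignments draw from open rows. Our lower bound needs only the following structure.

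\begin{definition}[Flat Samplers]
A finite-state sampler is \emph{flat} if it consists of a fixed finite sequence of stages. A stage entered in state $z$ independently repeats a loop-free experiment, determined by $z$, until an outcome is accepted. That outcome determines the next state. The last state determines the result.
\end{definition}

A loop-free piece is a stage that always accepts. So every \bnl\ sampler is flat.

\begin{theorem}[The Price of Unnested Loops]\label{thm:bnl}
Let $n\ge1$.
\begin{enumerate}
\item Every network of degree $n$ has an exact \bnl\ sampler $\A$ and a constant $C$ such that $\est(\A,\theta)\le C\,\tau(\theta)^n$ for all admissible $\theta$.
\item If all $p_i=q_i=a$, every exact flat sampler for $\NB_n$ needs $\Omega(a^{-n})=\Omega(\tau^n)$ expected draws as $a\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bound, take the rejection loop of~\cite{BKKM}, but assign each node with a common entry its common value directly. An iteration makes $n$ draws and produces the explanation $x$ with probability $w_x\theta^x$. So the loop is exact and costs $n/Z(\theta)$. For any $x$ we have $w_x\tau^{-n}\le Z(\theta+1/\tau)=2Z(\theta)$, which gives the bound.

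For the lower bound, regard the stage number as part of the state. A stage leads from $z$ to $z'$ with probability $G_{zz'}/F_z$, where $F_z=\sum_{z'}G_{zz'}$ is its acceptance probability. Each $G_{zz'}$ is a nonnegative combination of products of the $p_i$, $1-p_i$, $q_i$ and $1-q_i$. We consider only paths of states along which all $G_{zz'}$ are nonzero polynomials.

For such a polynomial $G$, let $G^\circ$ be its nonzero homogeneous part of lowest degree in $(p,q)$. It has nonnegative coefficients, and $\deg G_{zz'}^\circ\ge\deg F_z^\circ$. Say that a path \emph{survives} if equality holds at each of its stages.

Fix positive vectors $p,q$ and run the sampler at $(ap,aq)$. As $a\to0$, the probability of a surviving path tends to $\prod G_{zz'}^\circ(p,q)/F_z^\circ(p,q)>0$. The probability of any other path tends to $0$. The posterior does not depend on $a$, so exactness gives
\[
\frac{\prod_ip_i}{\prod_ip_i+\prod_iq_i}=\sum_{\substack{\text{surviving paths}\\\text{returning root }0}}\ \prod\frac{G_{zz'}^\circ(p,q)}{F_z^\circ(p,q)}.
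\]
This is an identity of rational functions. The denominator on the left is irreducible, since it is linear in $p_1$ with coprime coefficients. It does not divide $\prod_ip_i$. Hence it divides $F_z^\circ$ for some state $z$ on a surviving path, and $\deg F_z^\circ\ge n$.

Now let all $p_i=q_i=a$. As $a\to0$, the state $z$ is reached with probability bounded away from $0$, and $F_z=O(a^n)$. Since $F_z$ is not constant, the experiment at $z$ makes a draw with some probability $c>0$. This $c$ does not depend on $a$, because nothing before the first draw does. By Wald's identity, the stage makes at least $c/F_z=\Omega(a^{-n})$ draws in expectation.\qed
\end{proof}

\section{Conclusion}

For a fixed Bayesian network with black-box tables, the optimal number of draws for one exact posterior sample has the order of the doubling scale $\tau$. Over networks of degree $n\ge2$, the best exponents of $\tau$ that can be guaranteed are $1$ for unrestricted programs, $2-2/n$ for finite-state programs, and $n$ for \bnl.

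Three questions remain. Can the finite-state exponent be reached with a constant polynomial in the size of the network, for example on polytrees? What is the right power of the logarithm in Theorem~\ref{thm:ratio}? Finally, our lower bounds require exactness for independently varying rows. How much can be saved when the rows are known to share parameters?

\begin{thebibliography}{99}

\bibitem{BKS} Bartocci, E., Kov\'acs, L., Stankovi\v{c}, M.: Analysis of Bayesian Networks via Prob-Solvable Loops. arXiv:2007.09450 (2020)

\bibitem{BKKM} Batz, K., Kaminski, B.L., Katoen, J.-P., Matheja, C.: How long, O Bayesian network, will I sample thee? A program analysis perspective on expected sampling times. In: ESOP (2018). arXiv:1802.10433

\bibitem{BJL} Blanchet, J., Jin, J., Liu, H.: Exact Simulation of Multivariate Diffusions and Bridges. arXiv:2610.11330 (2026)

\bibitem{DDR} Deligiannidis, G., Doucet, A., Rubenthaler, S.: Ensemble Rejection Sampling. arXiv:2001.09188 (2020)

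\bibitem{DHKN} Dughmi, S., Hartline, J.D., Kleinberg, R., Niazadeh, R.: Bernoulli Factories and Black-Box Reductions in Mechanism Design. In: STOC (2017)

\bibitem{Pow} Exact Probability Powering from Samples Alone at the Collision Scale. Preprint, arXiv:2612.47133

\bibitem{Fill} Fill, J.A.: An Interruptible Algorithm for Perfect Sampling via Markov Chains. Ann. Appl. Probab. 8(1), 131--162 (1998)

\bibitem{FMMR} Fill, J.A., Machida, M., Murdoch, D.J., Rosenthal, J.S.: Extension of Fill's Perfect Rejection Sampling Algorithm to General Chains. Random Structures \& Algorithms 17, 290--316 (2000)

\bibitem{GR} Gur, T., Rothblum, R.D.: Non-Interactive Proofs of Proximity. In: ITCS (2015)

\bibitem{KO} Keane, M.S., O'Brien, G.L.: A Bernoulli Factory. ACM Trans. Model. Comput. Simul. 4(2), 213--219 (1994)

\bibitem{KKRW} Kellerer, H., Kotov, V., Rendl, F., Woeginger, G.J.: The Stock Size Problem. Operations Research 46(3), S1--S12 (1998)

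\bibitem{KF} Koller, D., Friedman, N.: Probabilistic Graphical Models. MIT Press (2009)

\bibitem{Mendo} Mendo, L.: An Asymptotically Optimal Bernoulli Factory for Certain Functions That Can Be Expressed as Power Series. Stochastic Process. Appl. (2019). arXiv:1612.08923

\bibitem{MLNW} Morina, G., {\L}atuszy\'nski, K., Nayar, P., Wendland, A.: From the Bernoulli Factory to a Dice Enterprise via Perfect Sampling of Markov Chains. arXiv:1912.09229 (2019)

\bibitem{MP} Mossel, E., Peres, Y.: New Coins from Old: Computing with Unknown Bias. Combinatorica 25(6), 707--724 (2005)

\bibitem{NPS} Niazadeh, R., Paes Leme, R., Schneider, J.: Combinatorial Bernoulli Factories. Bernoulli 29(2) (2023). arXiv:2011.03865

\bibitem{PN} Paes Leme, R., Niazadeh, R.: Combinatorial Bernoulli Factories with Polynomially Many Coins. arXiv:2611.17223 (2026)

\bibitem{PS} Paes Leme, R., Schneider, J.: Note on Finite-Automata Bernoulli Factories for Rational Functions. arXiv:2606.29595 (2026)

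\bibitem{SG} Stumpf-F\'etizon, T., Gon\c{c}alves, F.B.: Scalable Bernoulli Factory MCMC for Intractable Marginalised Posteriors. arXiv:2505.05438 (2025)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

Sort both lists in decreasing order. Put $d_i=a_i-b_i$ and $h=1-1/n$. From
\[
i\,a_i\le\sum_ja_j=\sum_jb_j\le(i-1)+(n-i+1)b_i
\]
we get $1\le i(1-a_i)+(n-i+1)b_i\le n(1-d_i)$. So $d_i\le h$, and by symmetry $|d_i|\le h$.

We first build a closed walk in $[-h,h]$ that uses each step $d_i$ once, such that no step has both endpoints in $J=(-1/n,1/n)$. Call a step \emph{short} if $|d_i|<2/n$. Only short steps can lie in $J$.

Arrange the short steps consecutively, in any order, and let $\rho$ be the diameter of this walk. If all $n$ steps are short, the walk is closed. The two steps meeting at its highest point then span nested intervals. We disregard the longer one, since it lies in $J$ only if the shorter one does. In either case at most $n-1$ short steps remain to be considered, and their total length $\ell$ satisfies $\rho\le\ell\le2h$.

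The translations that place this walk in $[-h,h]$ form a closed interval of length $2h-\rho$. Those that place a given short step in $J$ form an open interval of length $2/n-|d_i|$. The open intervals have total length at most $2h-\ell\le2h-\rho$, so they do not cover the closed one. Fix an uncovered translation.

Now append the other steps. While steps of both signs remain, take a negative one at a positive position and a positive one otherwise. As $|d_i|\le h$, the walk stays in $[-h,h]$. Once only one sign remains, the walk moves monotonically to its starting point. This gives the closed walk.

Finally, split each step $d_i$, say from $z$ to $z'$, into $a_i$ and $-b_i$. If $\min(z,z')\le-1/n$, take $a_i$ first. The intermediate point is $z+a_i=z'+b_i$, which lies between $z$ and $\min(z,z')+1\le h$. Otherwise $\max(z,z')\ge1/n$, and we take $-b_i$ first. The intermediate point is $z-b_i=z'-a_i$, which lies between $\max(z,z')-1\ge-h$ and $z$.

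The refined closed walk stays in $[-h,h]$. Starting it at its lowest point puts all partial sums in $[0,2h]$.\qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

A sampler tailored to particular tables can confirm them by random spot checks, as in proofs of proximity~\cite{GR}. We construct a network on which any one sampler must instead search for a hidden pattern.

\paragraph{The network.} Let $d$ be large, and put $M=2^d$, $L=d^2$ and $R=12L$. Fixed binary nodes encode three independent objects: a bit $H$ with odds $2^L:1$ in favour of $1$, a uniform shift $s\in\mathbb Z_M^d$, and uniform offsets $u_1,\dots,u_R\in\mathbb Z_M$.

There are $n=Rd$ open binary nodes $Y_{j,i}$, for $j\le R$ and $i\le d$. The parents of $Y_{j,i}$ are $d$ deterministic nodes encoding its \emph{address} $u_j+s_i\in\mathbb Z_M$. Thus $m=nM$. An outcome $\omega=(s,u,Y)$ \emph{passes} if $\bigoplus_iY_{j,i}=0$ for all $j$. Through one more deterministic node, we observe that $H=0$ or $\omega$ passes.

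Write $P_\theta$ for the unconditioned law of $\omega$. The posterior gives $(0,\omega)$ a weight proportional to $P_\theta(\omega)$. It gives $(1,\omega)$ the corresponding weight $2^LP_\theta(\omega)$ if $\omega$ passes. No entry is common, and all parameters are admissible.

For functions $f=(f_1,\dots,f_d)$ from $\mathbb Z_M$ to $\{0,1\}$, let $\theta^f$ be the parameter under which row $z$ of $Y_{j,i}$ always yields $f_i(z)$. Call a pair $(s,u_j)$ \emph{odd} if $\bigoplus_if_i(u_j+s_i)=1$. Call $f$ \emph{generic} if, for every $s$, at least $M/3$ offsets form an odd pair with $s$. For uniform $f$ and fixed $s$, these $M$ parities are independent fair bits. By Hoeffding's inequality, $f$ is generic with probability at least $1-M^de^{-M/18}=1-o(1)$.

Call $(s,u)$ \emph{light} if fewer than $L$ of the pairs $(s,u_j)$ are odd, and let $\ell_f$ be the probability of this event. Let $X$ count the odd pairs. For generic $f$, Markov's inequality applied to $2^{-X}$ gives
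\begin{equation}\label{eq:light}
\ell_f\le2^L(5/6)^{R}\le2^{-2L}.
\end{equation}
Under $\theta^f$ a passing outcome is light. So for generic $f$, the posterior probability of $H=1$ is at most $2^{-L}$.

\paragraph{A tailored sampler.} Fix a generic $f$. Say that $Y_{j,i}$ \emph{deviates} if it differs from the value of $f_i$ at its address. For $v=(j,i)$, let $b_v$ be the probability of a deviation at a uniform address. One draw flips a coin of bias $b_v$.

A \emph{selection} is a set $I$ of $L$ open nodes with distinct first indices $j$. Fix an order of the selections. The tailored sampler repeats the following until it returns.

Using Remark~\ref{rem:general} and the $n$ coins, it chooses a label. The labels $0$ and $1$ have weight $1$, and each selection $I$ has weight $2^L\prod_{v\in I}b_v$. Let $\hat Z(b)$ be the total weight. It then acts on the label.
\begin{itemize}
\item Label $0$: sample $\omega$ from $P_\theta$ and return $(0,\omega)$.
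\item Label $1$: continue with probability $2^L\ell_f$, which is at most $1$ by~\eqref{eq:light}. Sample $(s,u)$ conditioned on being light, and draw $Y$. Return $(1,\omega)$ if $\omega$ passes.
\item Label $I$: choose $s$ uniformly. For each $(j,i)\in I$, draw at uniform addresses until a deviation occurs. Keep that value, and choose $u_j$ to match its address. Sample the other offsets and nodes as usual. Return $(1,\omega)$ if $\omega$ passes, $(s,u)$ is not light, and $I$ is the first selection all of whose nodes deviate.
\end{itemize}

In the last case, $\omega$ has the law $P_\theta$ conditioned on all nodes of $I$ deviating. Indeed, given any $s$, these nodes have independent uniform addresses, and the event has probability $\prod_{v\in I}b_v$. Moreover, in a passing outcome each odd pair forces a deviation. So a passing outcome that is not light has a first deviating selection.

One iteration therefore returns $(0,\omega)$ with probability $P_\theta(\omega)/\hat Z(b)$. It returns each passing $(1,\omega)$ with probability $2^LP_\theta(\omega)/\hat Z(b)$. Thus the sampler is exact.

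At $\theta^f$ we have $b=0$ and $\hat Z(b)=2$. Also $\hat Z(b+1/(2n))\le2+2^Ln^L(2n)^{-L}=3$. By Remark~\ref{rem:general}, choosing a label takes at most $24n^2$ expected draws. The label is $0$ or $1$ with equal probability, and then at most $n$ more draws are made. Hence
\begin{equation}\label{eq:tailored}
\opt(\theta^f)\le50n^2\qquad\text{for all generic }f.
\end{equation}

\paragraph{An arbitrary sampler.} Let $\A$ be exact and put $q=dM/4$. Suppose that $\est(\A,\theta^f)\le q/10$ for all generic $f$. Let $\mathcal E$ be the event that $\A$, run at $\theta^f$, returns $H=0$ within $q$ draws. We compare two ways of choosing $f$ and an auxiliary uniform shift $s^*$.

In the first experiment, $f$ is uniform and independent of $s^*$. By Lemma~\ref{lem:witness} and Markov's inequality, $\mathcal E$ has probability at least $0.9-o(1)$.

In the second, $f$ is uniform subject to no offset forming an odd pair with $s^*$. Under $\theta^f$, an outcome then passes with probability at least $M^{-d}=2^{-L}$. So the posterior probability of $H=0$ is at most $1/2$. By Lemma~\ref{lem:witness}, $\mathcal E$ has probability at most $1/2$.

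Given $s^*$, the $M$ \emph{lines} $\{(i,z+s_i^*):i\le d\}$, for $z\in\mathbb Z_M$, partition the positions of $f$. In both experiments distinct lines are independent, and any $d-1$ values on a line are independent fair bits. A run that reads no complete line thus has the same probability in both.

In the first experiment, consider the $d$-tuples formed by one position from each $f_i$ among those read in the first $q$ draws. There are at most $(q/d)^d$ of them. Each is a line with probability $M^{1-d}$, since $s^*$ is independent of the run. So a complete line is read with probability at most $(M/4)^dM^{1-d}=2^{-d}$. This gives $1/2\ge0.9-o(1)$, which is false for large $d$.

Hence $\est(\A,\theta^f)>dM/40$ for some generic $f$. By~\eqref{eq:tailored},
\[
\frac{\est(\A,\theta^f)}{\opt(\theta^f)}\ge\frac{dM}{2000n^2}=\frac{dm}{2000n^3}.
\]
Since $n=12d^3$ and $d\le\log_2m$, this ratio is $\Omega(m/\log^8m)$.\qed

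\end{document}
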